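\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lie}{\mathrm{Lie}}
\newcommand{\eps}{\varepsilon}

\title{Conservation at Finite Precision:\\ How Many Numbers Can Gradient Flow Write into a Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservation laws measure what a trained network keeps from its initialization. Marcotte, Gribonval and Peyré count them through the dimension of a Lie algebra. For deep networks, later work shows that the degrees of freedom left to training are a constant fraction of the number $D$ of parameters. We show that this conclusion is reversed at finite precision, and we find the count that replaces it. Let $N(\eps)$ be the number of real values that must be known, besides the initialization, to determine the trained weights within $\eps$, over all training runs of bounded length. For every analytic model with $d$ gradient directions we prove
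\[
\log N(\eps)\le(1+o(1))\sqrt{2\log d\,\log(1/\eps)},
\]
where the $o(1)$ depends on the analytic bounds but not on $D$. A converse theorem bounds $N(\eps)$ from below by the growth of the Lie algebra. It shows that wide tanh networks of any depth at least three attain this bound, constant included, from an explicit sparse initialization. For wide linear networks with Gaussian initialization there are three regimes: $N(\eps)$ is bounded for two layers, polylogarithmic in $1/\eps$ for three, and $\exp\Theta(\sqrt{\log(1/\eps)})$ for four or more.
\end{abstract}

\section{Introduction}

A trained network depends on where it started and on what it was trained on. Telling these two contributions apart is a first step towards understanding implicit bias. This article determines how many numbers the second one can amount to.

\paragraph{Conservation laws}
Some functions of the weights, such as the balancedness of adjacent layers \cite{arora,du}, are constant under gradient flow whatever the data. Marcotte, Gribonval and Peyré \cite{mgp} proved that there are locally $D-r$ independent laws of this kind, where $r$ is the dimension of the trace of a Lie algebra, assumed locally constant. Thus the initialization fixes $D-r$ coordinates and training chooses the other $r$. Complete lists of laws are now known for many architectures \cite{mgp25,mpg,tran,yiyou}. In particular, Yi and You \cite{yiyou} treat deep linear networks and transformers. For a linear network of width $n$ and depth $L\ge4$ their theorem gives $r=(L-3)n^2/2+O(n)$, which is of the order of $D$. These are statements about exact ranks. They do not say how many of the $r$ coordinates a run of bounded length can change appreciably.

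\paragraph{Low-dimensional training}
Experiments suggest that training uses few directions \cite{gurari}. Exact low-dimensional descriptions exist for special models or initializations \cite{mgp,mpg,yaras}, and networks with one wide hidden layer can be compressed to polylogarithmic width \cite{wang}. For deep linear networks with Gaussian weights, the infinite-width limit is an infinite system of differential equations \cite{chizat}. We are not aware of earlier matching bounds on the number of variables needed to describe a deep network's training at a given accuracy.

\paragraph{Tools from control theory}
We use the Chen--Fliess expansion \cite{chen,fliess}. Truncating it on a uniform time grid, as in high-order schemes for controlled equations \cite{boutaib}, already gives a description of size about $\exp(2\sqrt{\log d\log(1/\eps)})$. The same trade-off appears in Hamiltonian simulation \cite{berry}. This leaves open whether networks really have that many degrees of freedom, or only polylogarithmically many, as analytic functions of finitely many variables do. Ball-box theorems \cite{nsw} concern a fixed number of brackets, whereas here that number grows with the precision. Our lower bound combines the transported vector fields of Sussmann \cite{sussmann}, high-order splitting \cite{yoshida}, and the Borsuk--Ulam argument of nonlinear approximation \cite{devore}. The new ingredients are two multiscale constructions, one for each bound, and estimates on the growth of the Lie algebras of deep networks.

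\subsection*{Contributions}
We introduce the number $N(\eps)$ of degrees of freedom of training at precision $\eps$. For short runs and $\eps\to0$ it reduces to the number $r$ above (Proposition~\ref{prop:exact}). The main results are:
\begin{itemize}
\item an upper bound on $N(\eps)$ for all analytic models, independent of $D$ and smaller than every power of $1/\eps$ (Theorem~\ref{thm:upper});
\item a lower bound in terms of iterated Lie brackets, with the same leading constant (Theorem~\ref{thm:lower});
\item the law $\log N(\eps)\sim\sqrt{2\log d\log(1/\eps)}$ for explicitly initialized tanh networks with at least three layers, against a polylogarithmic $N(\eps)$ for two layers (Theorems~\ref{thm:tanhup} and~\ref{thm:tanh});
\item the three regimes of wide Gaussian linear networks, with transitions at depths three and four (Theorem~\ref{thm:linear}).
\end{itemize}

\section{Degrees of Freedom of Gradient Flows}

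\subsection{Gradient dynamics}
As in \cite{mgp}, the cost is $f(\phi(\theta))$, where $\phi:\R^D\to\R^d$ describes the model and $f$ describes the data and the loss. We assume $d\ge2$. With $\chi_i\coloneqq\nabla\phi_i$, gradient flow reads
\begin{equation}\label{eq:flow}
\dot\theta(t)=\sum_{i=1}^d u_i(t)\,\chi_i(\theta(t)),\qquad\theta(0)=\theta_0,
\end{equation}
where $u(t)=-\nabla f(\phi(\theta(t)))$. For a linear network, $\phi$ is the product of the weight matrices, and this covers every data set and every loss. For a scalar network $g$ trained on inputs $x_1,\dots,x_d$, the choice $\phi_i=g(\cdot,x_i)$ covers all labels and losses.

Conservation laws survive changes of data during training. We also allow such changes, and so we let $u$ be arbitrary. We call $u$ a \emph{history} and $\int\sum_i|u_i|\,dt$ its \emph{length}. A change of time turns every history of length at most $T$, even one of infinite duration, into an element of
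\[
\U_T\coloneqq\Big\{u\in L^1([0,1],\R^d):\ \sum_i|u_i(t)|\le T\ \text{a.e.}\Big\}.
\]
Fix $T>0$ and a region $\K\subseteq\R^D$. A history $u\in\U_T$ is \emph{admissible} if the solution of \eqref{eq:flow} exists on $[0,1]$ and stays in $\K$. Its endpoint is denoted by $\theta_u$. We write $|\cdot|$ for the Euclidean norm.

\subsection{From conservation laws to degrees of freedom}

\begin{definition}
$N(\eps)$ is the least $N$ for which there is a map $\Sigma$ from admissible histories to $\R^N$, continuous for the $L^1$ norm, such that
\[
\Sigma(u)=\Sigma(v)\quad\Longrightarrow\quad|\theta_u-\theta_v|\le\eps .
\]
We call $\Sigma$ a \emph{summary}. It may depend on the model and on $\theta_0$.
\end{definition}

So $N(\eps)$ numbers and the initialization determine the trained weights within $\eps$. Continuity prevents several numbers from being packed into the digits of one.

\begin{assumption}[Analytic bounds]\label{as}
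There are a norm $\|\cdot\|\ge|\cdot|$ on $\mathbb C^D$ and a constant $B\ge1$ such that each $\chi_i$ is holomorphic, with $\|\chi_i\|\le B$, on the set of complex points at $\|\cdot\|$-distance less than $1/B$ from $\K$.
\end{assumption}

\begin{example}\label{ex:euclid}
Suppose the $\phi_i$ are holomorphic and bounded on a Euclidean complex neighborhood of $\K$ of fixed radius. Cauchy's inequality then gives Assumption~\ref{as} with $\|\cdot\|=|\cdot|$. When $\K$ is defined by bounds on the operator norms of the layers, this yields a constant $B$ independent of the width for linear networks. The same holds for attention-only networks of fixed depth, context length and number of heads on bounded inputs, since their nonlinearities act on a fixed number of inner products.
\end{example}

Let $W_\phi$ be the span of the $\chi_i$, and let $\lie(W_\phi)(\theta)$ be the span at $\theta$ of these fields and their iterated brackets. The next statement, proved in Appendix~\ref{app:lower}, links $N(\eps)$ to the exact theory.

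\begin{proposition}\label{prop:exact}
Fix a model satisfying Assumption~\ref{as}, with $\theta_0$ interior to $\K$. If $T$ is small enough, then $N(\eps)=\dim\lie(W_\phi)(\theta_0)$ for all small enough $\eps$.
\end{proposition}

Where \cite[Theorem 3.3]{mgp} applies, this value is $D$ minus the number of independent conservation laws. From now on we fix $T$ and take the limits in the other order: the model is large compared with the precision.

\section{Degrees of Freedom using Lie Algebra}

\paragraph{Notations}
A vector field acts on functions by $\chi F\coloneqq\partial F\cdot\chi$. The bracket is the commutator of these operators, which differs from the convention of \cite{mgp} by a sign. For a word $w=i_1\cdots i_k$ of length $|w|=k$, put
\[
\chi_w\coloneqq\chi_{i_1}\cdots\chi_{i_k},\qquad
[\chi]_w\coloneqq[\chi_{i_1},[\dots,[\chi_{i_{k-1}},\chi_{i_k}]]].
\]
For a noncommutative polynomial $P=\sum P_ww$, put $P(\chi)\coloneqq\sum P_w\chi_w$. If $P$ is a Lie polynomial, then $P(\chi)$ is a vector field, and its value at $\theta$ is $P(\chi)\Id(\theta)$. The iterated integrals of a history on an interval $I$ are
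\[
S_w(u,I)\coloneqq\int_{t_1<\dots<t_k\text{ in }I}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt_1\cdots dt_k .
\]

\subsection{An upper bound for all models}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, for $0<\eps<1$ and $\Lambda\coloneqq\log(6/\eps)+44B^3T$,
\[
N(\eps)\le16\,(d\Lambda)^3\exp\sqrt{2\Lambda\log d}.
\]
The summary can be taken to be a list of iterated integrals that depends only on $d,B,T,\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The summary records long words on long dyadic intervals and short words on short ones, so that every time scale receives the same number of coordinates. The following consequence is immediate.

\begin{corollary}
If $B$ is bounded, $d=D^{o(1)}$, $T=O(\log D)$ and $\eps=D^{-O(1)}$, then $N(\eps)\le D^{o(1)}$.
\end{corollary}

This holds even for a model with no exact conservation law.

\subsection{A lower bound from the growth of brackets}

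\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as} holds and that $\K$ contains the real $\|\cdot\|$-ball of radius $1/B$ around $\theta_0$. For each $\nu>0$ there is $C=C(B,T,d,\nu)$ with the following property. Let $k\ge2$ and $0<\gamma\le1$. Let $Z_1,\dots,Z_N$ be linear combinations of the brackets $[\chi]_w$ with $|w|\le k+1$, each with coefficients of absolute sum at most one, such that
\begin{equation}\label{eq:indep}
\Big|\sum_jt_jZ_j(\theta_0)\Big|\ge\gamma\sum_j|t_j|\qquad\text{for all }t\in\R^N.
\end{equation}
Then $N(\eps)\ge N$ whenever
\[
\log\frac1\eps\ \ge\ (1+\nu)\frac{k^2}{2}\log d+C\Big(k\log k+\log\frac1\gamma\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its difficulty is that exponentially many brackets must be produced within a bounded length. We obtain all of them as finite differences on one tree of histories, whose edges shrink at the rate at which it branches. The resulting histories follow one field $\pm\chi_i$ at a time, as in training on one example at a time.

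The two theorems meet when the Lie algebra behaves like a free one.

\begin{corollary}\label{cor:sharp}
Fix $B,T,d$ and $c,\nu\in(0,1)$. For every small enough $\eps$ there is $k$ with the following property. If the hypotheses in the first sentence of Theorem~\ref{thm:lower} hold and
\begin{equation}\label{eq:free}
|P(\chi)\Id(\theta_0)|\ge c^k\Big(\sum_wP_w^2\Big)^{1/2}\quad\text{for all $P$ homogeneous of degree $k$},
\end{equation}
then
\begin{equation}\label{eq:sharp}
1-\nu\le\frac{\log N(\eps)}{\sqrt{2\log d\,\log(1/\eps)}}\le1+\nu .
\end{equation}
\end{corollary}

\section{Degrees of Freedom of Tanh and Linear Neural Networks}

\subsection{Tanh networks}
Let $\sigma=\tanh$. A network of depth $L\ge2$ and width $n$ maps $x\in[-1,1]^m$ to
\[
g(\theta,x)=\tfrac1na^\top z_{L-1},\qquad z_1=\sigma(Ux),\qquad z_l=\sigma(W_lz_{l-1})\quad(2\le l\le L-1).
\]
The parameter is $\theta=(U/\sqrt n,W_2,\dots,W_{L-1},a/\sqrt n)$, and all its entries are trained. These coordinates give the maximal-update learning rates \cite{yanghu}, under which features move by order one. We call $\theta$ \emph{$R$-bounded} if the norms of the rows $U_j$, the numbers $|a_j|$, and the absolute row and column sums of each $W_l$ are at most $R$. This includes hidden matrices of identity, sparse and mean-field type. The region $\K$ is chosen so that every history in $\U_T$ is admissible. The next two results are proved in Appendix~\ref{app:tanh}.

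\begin{theorem}\label{thm:tanhup}
Fix $L,m,R,T$. The following hold as $\eps\to0$, uniformly over all widths and all $R$-bounded initializations.
\begin{enumerate}
\item[(a)] For $d$ fixed inputs, $\log N(\eps)\le(1+o(1))\sqrt{2\log d\log(1/\eps)}$.
\item[(b)] If $L=2$, then $N(\eps)=O(\log^{m+1}(1/\eps))$.
\item[(c)] Over all histories of length at most $T$ on all finite sets of inputs, of any size, the trained weights are determined within $\eps$ by
\[
\exp\Big((1+o(1))\sqrt{2m\log(1/\eps)\log\log(1/\eps)}\Big)
\]
iterated integrals of polynomial moments of the measure $\sum_iu_i(t)\delta_{x_i}$.
\end{enumerate}
\end{theorem}

Bound (a) is attained as soon as there are three layers.

\begin{theorem}\label{thm:tanh}
Let $L\ge3$, $T>0$ and $\nu>0$. Suppose that no two of the inputs $x_1,\dots,x_d$ are parallel or orthogonal. Initialize the rows $U_j$ independently and uniformly in the unit ball, and set
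\[
(W_2z)_j=z_j+z_{j+1}\quad(j\bmod n),\qquad W_l=I\quad(l\ge3),\qquad a_j=1 .
\]
Then for every small enough $\eps$, the estimate \eqref{eq:sharp} holds with probability tending to one as $n\to\infty$.
\end{theorem}

The leading term depends on neither the depth nor the length $T$. Together with (b), this separates deep from shallow training. The weights of these networks cannot be recovered from those of a two-layer tanh network with the same history by any H\"older map, if the H\"older constants and $R$ are independent of the widths.

\subsection{Linear networks}
Let $\phi(\theta)=W_L\cdots W_1\in\R^{p\times m}$, with hidden width $n$ and $d=pm\ge2$. Let $\K$ be the set where all layers have operator norm at most $R$, with $R\ge3$. Constants below depend only on $L,m,p,R,T$, and the proofs are in Appendix~\ref{app:linear}. Here we can first exhibit the approximately conserved quantities themselves.

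\begin{proposition}\label{prop:krylov}
For every $\theta_0\in\K$ and every small $\eps$, there is an explicit subspace $E\subseteq\R^D$ such that the projection of $\theta(t)$ on $E^\perp$ stays within $\eps$ of its initial value along every admissible history. With $\ell\coloneqq\log(1/\eps)/\log\log(1/\eps)$, the dimension of $E$ is at most $C$ if $L=2$, at most $C\ell^2$ if $L=3$, and at most $e^{C\ell}$ if $L\ge4$.
\end{proposition}

Unlike exact laws, these $D-\dim E$ linear functionals depend on $\theta_0$. They extend the invariant subspaces found for orthogonal initializations in \cite{yaras} to all bounded initializations, at the price of the error $\eps$.

\begin{theorem}\label{thm:linear}
There are $c,C>0$ such that, for every small enough $\eps$,
\[
\begin{array}{rcccll}
&&N(\eps)&\le&C&\text{if }L=2,\\[2pt]
\log^{1/3}(1/\eps)&\le&N(\eps)&\le&C\log^2(1/\eps)&\text{if }L=3,\\[2pt]
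\exp\big(c\sqrt{\log(1/\eps)}\big)&\le&N(\eps)&\le&\exp\big(C\sqrt{\log(1/\eps)}\big)\quad&\text{if }L\ge4 .
\end{array}
\]
The upper bounds hold for every width and every $\theta_0\in\K$. The lower bounds hold with probability tending to one as $n\to\infty$ when all initial weights are independent $\mathcal N(0,1/n)$.
\end{theorem}

For two layers the Lie algebra is finite-dimensional, and \cite[Section 4.2]{mgp} points out that this may fail in deeper networks. For $L\ge4$ our proof constructs $2^r$ independent brackets of length $6r+1$, for every $r$ and all large widths. Networks of depths three and four represent the same linear functions, so the gap between them comes from the dynamics alone.

\section*{Conclusion}
Exact conservation laws are counted by the dimension of a Lie algebra. At finite precision its growth is what matters. Even the fastest possible growth lets training write only $\eps^{-o(1)}$ numbers into a network, and the initialization determines the rest.

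The results concern continuous-time training of bounded length, and the sharp constant is asymptotic in $\eps$. ReLU networks are not covered. Neither are tanh networks with dense Gaussian hidden matrices, for which we do not have Assumption~\ref{as} uniformly in the width. For linear networks, the exact power of the logarithm at depth three and the exact constant at larger depths remain open.

\begin{thebibliography}{99}\small
\bibitem{arora} S. Arora, N. Cohen, and E. Hazan, \emph{On the optimization of deep networks: Implicit acceleration by overparameterization}, ICML, 2018.
\bibitem{berry} D. W. Berry, G. Ahokas, R. Cleve, and B. C. Sanders, \emph{Efficient quantum algorithms for simulating sparse Hamiltonians}, Comm. Math. Phys. 270 (2007).
\bibitem{boutaib} Y. Boutaib, L. G. Gyurk\'o, T. Lyons, and D. Yang, \emph{Dimension-free Euler estimates of rough differential equations}, Rev. Roumaine Math. Pures Appl. 59 (2014).
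\bibitem{chen} K.-T. Chen, \emph{Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula}, Ann. of Math. 65 (1957).
\bibitem{chizat} L. Chizat, M. Colombo, X. Fern\'andez-Real, and A. Figalli, \emph{Infinite-width limit of deep linear neural networks}, Comm. Pure Appl. Math. 77 (2024).
\bibitem{devore} R. DeVore, R. Howard, and C. Micchelli, \emph{Optimal nonlinear approximation}, Manuscripta Math. 63 (1989).
\bibitem{du} S. S. Du, W. Hu, and J. D. Lee, \emph{Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced}, NeurIPS, 2018.
\bibitem{fliess} M. Fliess, \emph{Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives}, Bull. Soc. Math. France 109 (1981).
\bibitem{gurari} G. Gur-Ari, D. A. Roberts, and E. Dyer, \emph{Gradient descent happens in a tiny subspace}, arXiv:1812.04754, 2018.
\bibitem{mgp} S. Marcotte, R. Gribonval, and G. Peyr\'e, \emph{Abide by the law and follow the flow: Conservation laws for gradient flows}, NeurIPS, 2023.
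\bibitem{mgp25} S. Marcotte, R. Gribonval, and G. Peyr\'e, \emph{Transformative or conservative? Conservation laws for ResNets and Transformers}, ICML, 2025.
\bibitem{mpg} S. Marcotte, G. Peyr\'e, and R. Gribonval, \emph{Intrinsic training dynamics of deep neural networks}, arXiv:2508.07370, 2025.
\bibitem{nagano} T. Nagano, \emph{Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan 18 (1966).
\bibitem{nsw} A. Nagel, E. M. Stein, and S. Wainger, \emph{Balls and metrics defined by vector fields I}, Acta Math. 155 (1985).
\bibitem{reutenauer} C. Reutenauer, \emph{Free Lie Algebras}, Oxford University Press, 1993.
\bibitem{schultz} H. Schultz, \emph{Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases}, Probab. Theory Related Fields 131 (2005).
\bibitem{sussmann} H. J. Sussmann, \emph{Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc. 180 (1973).
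\bibitem{tran} V.-H. Tran et al., \emph{Conservation laws for modern neural architectures}, arXiv:2606.17816, 2026.
\bibitem{voiculescu} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. 104 (1991).
\bibitem{wang} H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang, and L. Ziyin, \emph{A universal compression theory: Lottery ticket hypothesis and superpolynomial scaling laws}, preprint, 2025.
\bibitem{yanghu} G. Yang and E. J. Hu, \emph{Tensor Programs IV: Feature learning in infinite-width neural networks}, ICML, 2021.
\bibitem{yaras} C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, and Q. Qu, \emph{The law of parsimony in gradient descent for learning deep linear networks}, arXiv:2306.01154, 2023.
\bibitem{yiyou} J. Yi and L. You, \emph{Lost in discretization: Which conservation laws survive gradient steps?}, arXiv:2612.47272, 2026.
\bibitem{yoshida} H. Yoshida, \emph{Construction of higher order symplectic integrators}, Phys. Lett. A 150 (1990).
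\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The signature of $u$ on $I$ is the formal series $S(u,I)\coloneqq1+\sum_{|w|\ge1}S_w(u,I)\,w$. We use the submultiplicative norm $\|S\|_1\coloneqq\sum_w|S_w|$. If $u$ has length at most $\tau$ on $I$, the part of degree $k$ has norm at most $\tau^k/k!$. If $I$ is $I'$ followed by $I''$, then $S(u,I)=S(u,I')S(u,I'')$ by Chen's identity \cite{chen}.

\begin{lemma}\label{lem:sig}
Let $0<\eta<1$ and $\Lambda=\log(6/\eta)$. There is a list of at most $16d^3\Lambda\exp\sqrt{2\Lambda\log d}$ pairs $(w,I)$ such that any $u,v\in\U_1$ whose iterated integrals agree on the list satisfy $\|S(u,[0,1])-S(v,[0,1])\|_1\le\eta$.
\end{lemma}

\begin{proof}
Put
\[
J\coloneqq1+\Big\lceil\frac{\sqrt{2\Lambda\log d}}{\log2}\Big\rceil,\qquad
k_j\coloneqq2+\Big\lfloor\frac{(J-j)\log2}{\log d}\Big\rfloor .
\]
For $1\le j\le J$, list all pairs where $I$ is dyadic of length $2^{-j}$ and $1\le|w|\le k_j$. Each $j$ contributes at most $2^j\cdot2d^{k_j}\le2d^22^J$ pairs. Since $J\le2d\Lambda$ and $2^J\le4\exp\sqrt{2\Lambda\log d}$, the list has the stated size.

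For $I$ dyadic of length $2^{-j}$, let $\hat S(u,I)\coloneqq S(2^ju,I)$, which has norm at most $e$. Let $\rho_j$ be the maximum of $\|\hat S(u,I)-\hat S(v,I)\|_1$ over these intervals. Then $\rho_J\le6$.

Let $\mathcal D$ multiply the part of degree $k$ by $2^{-k}$. If $I$ has halves $I',I''$ of length $2^{-j}$, then
\[
\hat S(u,I)=\mathcal D\hat S(u,I')\cdot\mathcal D\hat S(u,I''),
\]
and both factors have norm at most $\sqrt e$. On each half, the series of $u$ and $v$ agree up to degree $k_j$. So $\mathcal D$ contracts their difference by $2^{-k_j-1}$, and
\[
\rho_{j-1}\le2\sqrt e\,2^{-k_j-1}\rho_j\le\exp\Big(-\frac{(J-j)\log^22}{\log d}\Big)\rho_j .
\]
Multiplying these inequalities gives $\rho_0\le6\exp\big(-J(J-1)\log^22/(2\log d)\big)\le6e^{-\Lambda}=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $|w|=k$. Apply Cauchy's inequality $k-1$ times, giving up a margin $1/(2Bk)$ each time. This shows that $\|\chi_w\Id\|\le(2B^2k)^k$ within distance $1/(2B)$ of $\K$. Hence $\chi_w\Id$ is $4B(2B^2k)^k$-Lipschitz on $\K$: use the Schwarz lemma for points closer than $1/(2B)$, and the uniform bound for the others.

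Put $\eta\coloneqq\eps e^{-44B^3T}$, so that $\Lambda=\log(6/\eta)$. Put $K\coloneqq\lceil\log_2(1/\eta)\rceil$ and $M\coloneqq\lceil4eB^2KT\rceil\le\Lambda^2$. Cut $[0,1]$ into $M$ equal intervals. On each of them a history has length at most $\tau\coloneqq T/M$, and $2eB^2K\tau\le1/2$. Rescale each piece to an element of $\U_1$ and record the list of Lemma~\ref{lem:sig}. This defines a continuous map $\Sigma$ with the stated number of coordinates.

On a piece $I=[t,t']$, iterating the fundamental theorem of calculus gives
\[
\theta(t')=\theta(t)+\sum_{1\le|w|\le K}S_w(u,I)\,\chi_w\Id(\theta(t))+\mathcal R,\qquad
\|\mathcal R\|\le(2eB^2\tau)^{K+1}\le2eB^2\tau\eta .
\]
Suppose $\Sigma(u)=\Sigma(v)$, and let $\Delta_j$ be the $\|\cdot\|$-distance between the two trajectories after $j$ pieces. In the sum above, the change of base point contributes at most
\[
4B\sum_{k\ge1}(2eB^2\tau)^k\Delta_j\le44B^3\tau\Delta_j .
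\]
The change of iterated integrals contributes at most $\eta\max_{1\le k\le K}(2B^2k\tau)^k\le2B^2\tau\eta$. Adding the two remainders, we get
\[
\Delta_{j+1}\le(1+44B^3\tau)\Delta_j+13B^2\tau\eta .
\]
Since $\Delta_0=0$, this gives $\Delta_M\le\eta e^{44B^3T}=\eps$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower}, Corollary~\ref{cor:sharp} and Proposition~\ref{prop:exact}}\label{app:lower}

We recall Yoshida's theorem \cite{yoshida}. Given smooth fields $V_1,\dots,V_r$, a \emph{sweep} with parameter $z$ is the composition of the flows $e^{zV_1},\dots,e^{zV_r}$, in this order or in the reverse order. For every $q$ there is a composition of sweeps with parameters $\beta_1z,\dots,\beta_{M_q}z$ that equals $e^{z\sum V_i}+O(z^{q+1})$. The number $M_q$ and the real numbers $\beta_j$ depend only on $q$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix integers $b,q\ge1$ such that $(1+1/q)(\log d+b^{-1}\log2)\le(1+\nu)\log d$. Constants depend only on $B,T,d,b,q$. The constant $c\in(0,1)$ will be chosen small at the end.

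Let $\Omega$ be the complex ball of radius $1/(2B)$ around $\theta_0$, and put $c_0\coloneqq1/(8B^2)$. Let $\Phi$ be a composition of flows of the $\chi_i$, with complex times of total modulus at most $c_0$. Starting in $\Omega$, these flows stay in the ball of radius $3/(4B)$, where $\|\partial\chi_i\|\le4B^2$. Thus the transported field
\[
\Phi^*\chi_i\coloneqq(\partial\Phi)^{-1}\,\chi_i\circ\Phi
\]
is holomorphic and bounded by $2B$ on $\Omega$. Its flow is $\Phi^{-1}\circ e^{t\chi_i}\circ\Phi$. In what follows, the norm of a field is its supremum on $\Omega$.

\emph{1st step: Brackets as finite differences.} Put
\[
Q\coloneqq2d^b,\quad\lambda_l\coloneqq Q^{-\lceil l/b\rceil},\quad\lambda\coloneqq\lambda_1\cdots\lambda_k,\quad s_0\coloneqq\frac{c_0}{2k},\quad A\coloneqq2Bs_0^{-k}.
\]
For a word $w=i_1\cdots i_hi$ with $0\le h\le k$, let
\[
F_w(t_1,\dots,t_h)\coloneqq\big(e^{t_h\chi_{i_h}}\circ\dots\circ e^{t_1\chi_{i_1}}\big)^*\chi_i .
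\]
Then $\partial_1\cdots\partial_hF_w(0)=[\chi]_w$. Define
\begin{align*}
G_w(s)&\coloneqq\frac1{s^h\lambda_1\cdots\lambda_h}\sum_{\xi\in\{0,1\}^h}(-1)^{h-\sum\xi_l}F_w(s\lambda_1\xi_1,\dots,s\lambda_h\xi_h)\\
&\phantom{:}=\int_{[0,1]^h}(\partial_1\cdots\partial_hF_w)(s\lambda_1\xi_1,\dots,s\lambda_h\xi_h)\,d\xi .
\end{align*}
By the second expression and Cauchy's inequality, $G_w$ is holomorphic and bounded by $A$ for $|s|<s_0$. Also $G_w(0)=[\chi]_w$. We extrapolate to zero by setting
\[
s\coloneqq\frac{c\,s_0}{2k^4}\Big(\frac\gamma{2A}\Big)^{1/k},\qquad
\tilde G_w\coloneqq\sum_{j=1}^k(-1)^{j-1}\binom kjG_w(js).
\]
Up to sign, $G_w(0)-\tilde G_w$ is a $k$th finite difference of step $s$. Since $ks\le s_0/2$,
\begin{equation}\label{eq:extrap}
\|[\chi]_w-\tilde G_w\|\le s^k\,k!\,A\,(2/s_0)^k\le\gamma/2,\qquad\|\tilde G_w\|\le2A .
\end{equation}
By the first expression for $G_w$, the field $\tilde G_w$ is a linear combination of transported fields. Its coefficients have absolute sum at most $H\coloneqq4^k/(s^k\lambda)$.

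\emph{2nd step: All these fields lie on one short tree.} For $1\le j\le k$, consider the histories made of blocks $r=1,\dots,\lceil k/b\rceil$, where block $r$ is a word of length at most $b$ and each of its letters is followed for time $jsQ^{-r}$. Every field used in the first step is of the form $Y_{\alpha,i}\coloneqq\Phi_\alpha^*\chi_i$, where $\Phi_\alpha$ is the flow of one such history $\alpha$.

These histories are the vertices of a rooted tree, in which the parent is obtained by deleting the last letter. There are at most $Q$ words of length at most $b$. So for each $j$, at most $Q^r$ edges belong to block $r$, and each has length $jsQ^{-r}$. The total length of the tree is therefore at most $k^3s\le c$.

Traverse the tree in depth-first order, running a flow forward when leaving the root and backward when returning to it. At one visit of each vertex $\alpha$, insert the flows $e^{a_{\alpha,i}\chi_i}$ for $i=1,\dots,d$. The resulting map is exactly the composition of the flows $e^{a_{\alpha,i}Y_{\alpha,i}}$. The reverse traversal gives the reverse order. Thus a sweep of the fields $a_{\alpha,i}Y_{\alpha,i}$ with parameter $\beta$ is realized by a history of length at most $2c+|\beta|\,\|a\|_1$.

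\emph{3rd step: A sphere of histories.} Write $Z_j=\sum_wc_{j,w}[\chi]_w$, and put $\delta\coloneqq c\gamma A^{-2}H^{-1-1/q}$. For $t\in\R^N$ with $\|t\|_1=1$, let
\[
V_t\coloneqq\delta\sum_{j,w}t_jc_{j,w}\tilde G_w=\sum_{\alpha,i}a_{\alpha,i}(t)Y_{\alpha,i}.
\]
Here $a(t)$ is linear in $t$, and $\|a(t)\|_1\le\delta H\le c$. By \eqref{eq:indep} and \eqref{eq:extrap},
\[
|V_t(\theta_0)|\ge\delta\gamma/2,\qquad\|V_t\|\le2A\delta .
\]

Let $u(t)$ be the history that realizes Yoshida's composition of order $q$, at $z=1$, for the fields $a_{\alpha,i}(t)Y_{\alpha,i}$. Its length is at most $Cc$. For small $c$ it is admissible, once it is run at speed $T$ and extended by zero. It follows a fixed sequence of fields with signed durations that are continuous in $t$, so $t\mapsto u(t)$ is continuous in $L^1$.

For complex $|z|<1/(C\delta H)$, both Yoshida's composition and $e^{zV_t}$ map $\theta_0$ into $\Omega$, holomorphically in $z$. Their difference vanishes to order $q+1$ at $z=0$. By the Schwarz lemma it is at most $(C\delta H)^{q+1}$ at $z=1$. Moreover, Cauchy's inequality gives $\|e^{V_t}\theta_0-\theta_0-V_t(\theta_0)\|\le C(A\delta)^2$. By the choice of $\delta$, for $c$ small enough,
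\[
\|\theta_{u(t)}-\theta_0-V_t(\theta_0)\|\le C\big((\delta H)^{q+1}+(A\delta)^2\big)\le2Cc\,\delta\gamma\le\delta\gamma/8 .
\]
Since $V_{-t}=-V_t$, we obtain $|\theta_{u(t)}-\theta_{u(-t)}|\ge3\delta\gamma/4$ for every $t$.

\emph{4th step: Conclusion.} Let $\Sigma$ be a continuous map from admissible histories to $\R^{N-1}$. By the Borsuk--Ulam theorem, $\Sigma(u(t))=\Sigma(u(-t))$ for some $t$. Hence $N(\eps)\ge N$ for all $\eps\le\delta\gamma/2$. Finally,
\begin{align*}
\log\frac2{\delta\gamma}&\le\Big(1+\frac1q\Big)\log\frac1\lambda+C\Big(k\log k+\log\frac1\gamma\Big),\\
\log\frac1\lambda&=\log Q\sum_{l\le k}\Big\lceil\frac lb\Big\rceil\le\Big(\log d+\frac{\log2}b\Big)\frac{k^2}2+Ck .
\end{align*}
The choice of $b$ and $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, take
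\[
k\coloneqq\Big\lfloor(1-\nu/2)\sqrt{2\log(1/\eps)/\log d}\Big\rfloor .
\]
We use two classical facts \cite{reutenauer}. By Witt's formula, the homogeneous Lie polynomials of degree $k$ form a space of dimension $N\sim d^k/k$. By the Dynkin--Specht--Wever identity, each of them satisfies $P(\chi)=\frac1k\sum_wP_w[\chi]_w$.

Let $P_1,\dots,P_N$ be an orthonormal basis of this space, and put $Z_j\coloneqq d^{-k/2}P_j(\chi)$. The bracket coefficients of $Z_j$ have absolute sum at most one. Condition \eqref{eq:free} gives \eqref{eq:indep} with $\gamma=(c/d)^k$. Since $(1+\nu/2)(1-\nu/2)^2<1$, Theorem~\ref{thm:lower} with $\nu/2$ in place of $\nu$ gives $N(\eps)\ge N$ for small $\eps$. This implies \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $r=\dim\lie(W_\phi)(\theta_0)$. By Nagano's theorem \cite{nagano}, the analytic fields $\chi_i$ are tangent to an $r$-dimensional submanifold through $\theta_0$. For small $T$ all trajectories stay in one chart of it, and the coordinates of $\theta_u$ form a summary. So $N(\eps)\le r$. For the converse, enlarge $B$ if necessary and apply Theorem~\ref{thm:lower} to $r$ brackets that are independent at $\theta_0$.
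\end{proof}

\section{Proofs of Theorems~\ref{thm:tanhup} and~\ref{thm:tanh}}\label{app:tanh}

Let $h_l$ be the preactivation of layer $l$. The backward vectors are
\[
\delta_{L-1}=\sigma'(h_{L-1})\odot a,\qquad\delta_{l-1}=\sigma'(h_{l-1})\odot W_l^\top\delta_l .
\]
The field $\chi_x\coloneqq\nabla g(\cdot,x)$ is then
\begin{equation}\label{eq:backprop}
\chi_xU=\delta_1x^\top,\qquad\chi_xW_l=\tfrac1n\delta_lz_{l-1}^\top,\qquad\chi_xa=z_{L-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tanhup}]
We measure displacements in the norm
\[
\|\theta\|\coloneqq\max_j|U_j|+n\sum_l\max_{i,j}|(W_l)_{ij}|+\max_j|a_j| .
\]
It dominates $|\theta|$ and the absolute row and column sums of each $W_l$.

Recall that $|\sigma|,|\sigma'|\le1$ on $\R$. Along a history of length at most $T$, \eqref{eq:backprop} first bounds the entries of $a$ and $\delta_{L-1}$. It then bounds the row and column sums of $W_{L-1}$, then the entries of $\delta_{L-2}$, and so on down to $U$. So all trajectories are $R'$-bounded for some $R'=R'(L,m,R,T)$. Let $\K$ be the set of $(R'+1)$-bounded parameters.

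A complex perturbation of size $\rho$ of $\theta\in\K$ and $x\in[-1,1]^m$ changes each preactivation by at most $C\rho$, provided $C\rho\le1$. This follows by induction on the layer, because $\sigma$ and $\sigma'$ are bounded on the strip $|\mathrm{Im}\,z|\le1$. Thus $\chi_x(\theta)$ is holomorphic and bounded on a neighborhood of $\K\times[-1,1]^m$ of fixed radius. In particular, Assumption~\ref{as} and the ball condition of Theorem~\ref{thm:lower} hold with $B$ independent of $n$.

(a) This is now Theorem~\ref{thm:upper}.

(b) For $L=2$, all neurons $(U_j,a_j)\in\R^{m+1}$ follow the same differential equation. By Gr\"onwall's lemma, its time-one map is holomorphic and bounded on a complex neighborhood of $[-R,R]^{m+1}$, uniformly in $u$. Its Chebyshev coefficients therefore decay exponentially. Those of degree at most $C\log(1/\eps)$ depend continuously on $u$ and form a summary.

(c) Expand $\chi_x=\sum_{\alpha\in\mathbb N^m}\mathsf T_\alpha(x)Y_\alpha$ in Chebyshev polynomials of $x$. Then $\|Y_\alpha\|\le Ce^{-2c|\alpha|}$ on a fixed complex neighborhood of $\K$. A run on any set of inputs is a history for the fields $e^{c|\alpha|}Y_\alpha$, with components $e^{-c|\alpha|}\sum_iu_i(t)\mathsf T_\alpha(x_i)$ and length at most $CT$. By Gr\"onwall's lemma, dropping the terms with $|\alpha|>C\log(1/\eps)$ moves the trajectory by at most $\eps/3$. Apply Theorem~\ref{thm:upper} at precision $\eps/3$ to the remaining $O(\log^m(1/\eps))$ fields, on a slightly enlarged region.
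\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
The initialization is $2$-bounded. By Corollary~\ref{cor:sharp}, it suffices to find $c>0$ such that, for each fixed $k$, condition \eqref{eq:free} holds with probability tending to one.

\emph{1st step: Each derivative reaches one neuron further.} Let $\V_r$ be the class of random vectors, defined for all large $n$, that are finite sums of vectors of the form
\[
\big(\kappa_n\,f(U_{j-r'},\dots,U_{j+r})\big)_{j\bmod n}.
\]
Here $r'$ and the continuous function $f$ do not depend on $n$, and the scalar $\kappa_n$ converges in probability to a constant. The class $\V_r$ is closed under entrywise products and under the initial matrix $W_2^\top$. The initial matrix $W_2$ maps it into $\V_{r+1}$. If $v,v'\in\V_r$, then $\frac1nv^\top v'$ converges in probability, by the law of large numbers for finitely dependent sequences.

Say that a tangent vector has \emph{reach $r$} if its $a$-component and the columns of its $U$-component lie in $\V_r$, and its $W_l$-components are finite sums of matrices $\frac1nvv'^\top$ with $v,v'\in\V_r$. Differentiate the forward and backward passes at $\theta_0$ in directions $\zeta_1,\dots,\zeta_h$ of reach $r$. The only operation that can raise the index $r$ is the product of the initial $W_2$ with a derivative of $z_1$. This gives two facts:
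\begin{enumerate}
\item[(i)] $\chi_i(\theta_0)$ has reach $1$, and $\partial^h\chi_i(\theta_0)[\zeta_1,\dots,\zeta_h]$ has reach $r+1$;
\item[(ii)] if $r\ge1$ and $\zeta_1$ has no $U$-component, then $\partial\chi_i(\theta_0)\zeta_1$ has reach $r$.
\end{enumerate}
Write $\theta^w\coloneqq\chi_w\Id(\theta_0)$. By the chain rule, $\theta^{w'i}$ is the sum of $\partial^h\chi_i(\theta_0)[\theta^{w_1},\dots,\theta^{w_h}]$ over the partitions of $w'$ into subwords $w_1,\dots,w_h$. By induction and (i), $\theta^w$ has reach $|w|$. If $w=w'i$ has length $k\ge2$, then by (i) and (ii) all contributions have reach $k-1$, except that of $\partial\chi_i(\theta_0)$ applied to the $U$-component $U^{w'}$ of $\theta^{w'}$.

\emph{2nd step: The term of largest reach.} Let $\psi$ be the $(L-2)$-fold iterate of $\sigma$. With the $W_l$ and $a$ at their initial values,
\[
(\delta_1)_j=\sigma'(U_jx)\big(\psi'(s_j)+\psi'(s_{j-1})\big),\qquad s_j\coloneqq\sigma(U_jx)+\sigma(U_{j+1}x).
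\]
For row vectors $\xi,\xi'$, define
\begin{align*}
f_i(\xi,\xi')&\coloneqq\sigma'(\xi x_i)\,\psi''\big(\sigma(\xi x_i)+\sigma(\xi'x_i)\big)\,\sigma'(\xi'x_i),\\
\tilde f_i(\xi,\xi')&\coloneqq\sigma'(\xi x_i)\,\psi'\big(\sigma(\xi x_i)+\sigma(\xi'x_i)\big).
\end{align*}
Then $U_j^i\equiv\tilde f_i(U_j,U_{j+1})x_i^\top$ modulo $\V_0$. For $|w'i|=k\ge2$, the first step gives $U_j^{w'i}\equiv f_i(U_j,U_{j+1})(U_{j+1}^{w'}x_i)x_i^\top$ modulo $\V_{k-1}$. So for $w=i_k\cdots i_1$, modulo $\V_{k-1}$,
\begin{equation}\label{eq:chain}
U_j^w\equiv\Big(\prod_{l=1}^{k-1}\langle x_{i_l},x_{i_{l+1}}\rangle f_{i_l}(U_{j+l-1},U_{j+l})\Big)\tilde f_{i_k}(U_{j+k-1},U_{j+k})\,x_{i_1}^\top .
\end{equation}

\emph{3rd step: Independence.} Fix $\xi$. Both $f_i(\xi,\cdot)$ and $\tilde f_i(\xi,\cdot)$ are bounded, nonconstant analytic functions of $\xi'x_i\in\R$, so they are not polynomials. Such ridge functions, in pairwise nonparallel directions, are linearly independent modulo constants on the unit ball. Indeed, to isolate the $i$th term of a relation, differentiate once for each $i'\ne i$ in a direction orthogonal to $x_{i'}$ but not to $x_i$. By compactness there is $c_1>0$ such that the covariance matrices of $(f_i(\xi,U_1))_i$ and of $(\tilde f_i(\xi,U_1))_i$ are at least $c_1I$ for all $|\xi|\le1$.

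The quadratic form $P\mapsto\frac1n\sum_j|\sum_wP_wU_j^w|^2$ is at most $|P(\chi)\Id(\theta_0)|^2$. Its matrix converges in probability to that of $P\mapsto\mathbb E|\sum_wP_w\bar U_0^w|^2$, where the bar means that the scalars $\kappa_n$ are replaced by their limits. This expectation is at least the expected variance with respect to $U_k$ alone, to which only the terms \eqref{eq:chain} contribute. Integrate successively over $U_k,U_{k-1},\dots,U_1$, using the covariance bound each time. We obtain
\[
\mathbb E\Big|\sum_wP_w\bar U_0^w\Big|^2\ge c_1^k\sum_wP_w^2\,|x_{i_1}|^2\prod_{l<k}\langle x_{i_l},x_{i_{l+1}}\rangle^2 .
\]
None of the inner products vanishes, so \eqref{eq:free} follows for a suitable $c$ independent of $k$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:krylov} and Theorem~\ref{thm:linear}}\label{app:linear}

Put $F_l\coloneqq W_l\cdots W_1$ and $b_l\coloneqq(W_L\cdots W_{l+1})^\top$, with $F_0=I_m$ and $b_L=I_p$. Viewing $u(t)$ as a $p\times m$ matrix, equation \eqref{eq:flow} is $\dot W_l=b_l\,u\,F_{l-1}^\top$.

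A \emph{walk} starts at level $0$ or $L$, with a basis vector of $\R^m$ or $\R^p$ respectively. It makes at least one step. Each step is $\pm1$ and ends in $\{1,\dots,L-1\}$. A step $l-1\to l$ applies $W_l$, and a step $l\to l-1$ applies $W_l^\top$. In this way a walk $\omega$ defines a vector $\omega(\theta)\in\R^n$. Vectors of this kind also underlie the infinite-width limit in \cite{chizat}.

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:krylov}]
For a hidden level $l$, let $H_l^k$ be the span of the vectors $\omega(\theta_0)$ over the walks that end at $l$ and have at most $kL$ steps. Put $H_0^k\coloneqq\R^m$ and $H_L^k\coloneqq\R^p$. Let $\rho_k(t)$ be the largest distance to $H_l^k$ of a column of $F_l(t)$ or $b_l(t)$, over all hidden levels $l$. Then $\rho_0\le C$. With $A_l\coloneqq W_l(0)$, we have
\[
F_l(t)=A_l\cdots A_1+\sum_{i\le l}A_l\cdots A_{i+1}\int_0^tb_i(s)\,u(s)\,F_{i-1}(s)^\top F_{i-1}(t)\,ds ,
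\]
and $b_l$ satisfies the symmetric identity. The matrix $A_l\cdots A_{i+1}$ maps $H_i^k$ into $H_l^{k+1}$. Hence $\rho_{k+1}(t)\le C\int_0^t\rho_k$, and so $\rho_k\le C^{k+1}/k!$.

Let $E\coloneqq\bigoplus_lH_l^k\otimes H_{l-1}^k$. The velocity $\dot\theta$ is within $C\rho_k$ of $E$, and this is at most $\eps$ for some $k=O(\ell)$. The number of walks with at most $kL$ steps is $m+p$ if $L=2$, is $O(k)$ if $L=3$, and is $e^{O(k)}$ in general.
\end{proof}

The projection of $\theta_u$ on $E$ is a summary at precision $2\eps$. This proves the upper bounds of Theorem~\ref{thm:linear} for $L\le3$. For $L\ge4$ they follow from Theorem~\ref{thm:upper} and Example~\ref{ex:euclid}.

\subsection{Lower bounds}

After transposing the network if necessary, we have $m\ge2$. We use only the first output and the first two inputs, so we may assume $p=1$ and $m=2$. For $v\in\R^2$, let $\chi_v\coloneqq\nabla(\phi v)$, so that
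\begin{equation}\label{eq:linfield}
\chi_vW_l=b_l(F_{l-1}v)^\top .
\end{equation}
Put $\Gamma_l\coloneqq F_l^\top F_l$. The letters $x,y$ denote an orthonormal basis of $\R^2$. ``With high probability'' means with probability tending to one as $n\to\infty$, all else being fixed.

We use the following standard facts on real Gaussian matrices \cite{voiculescu,schultz}. With high probability, all initial operator norms are below $2.5$. The normalized traces of words in $W_2,\dots,W_{L-1}$ and their transposes converge in probability to the vacuum expectations of the same words in operators $\mathsf c_l,\mathsf c_l^*$. These act on the full Fock space over orthonormal vectors $f_l,f_l'$ by
\[
\mathsf c_l=\mathsf a(f_l)+\mathsf a(f_l')^*,\qquad\text{where }\mathsf a(f)\zeta\coloneqq f\otimes\zeta .
\]

\begin{lemma}[Walks are independent]\label{lem:walks}
There is $C$ such that, for every $r\ge1$, the following holds with high probability. For every orthonormal basis $x,y$ and every $\theta$ with $|\theta-\theta_0|\le C^{-r}$,
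\[
\Big|\sum_\omega t_\omega\,\omega(\theta)\Big|\ge C^{-r}\sum_\omega|t_\omega|\qquad\text{for all real }(t_\omega),
\]
where $\omega$ ranges over the walks that end at level $1$ and have at most $r$ steps.
\end{lemma}

\begin{proof}
Changing the basis affects only the constant, so take the canonical one. The two columns of $W_1$ and the vector $W_L^\top$ are independent $\mathcal N(0,I/n)$ vectors, independent of the other layers. So walks with different starting data are asymptotically orthogonal at $\theta_0$. For walks with the same starting data, the inner products converge to those of the corresponding words in $\mathsf c_l,\mathsf c_l^*$ applied to the vacuum.

We have $f_l\otimes\zeta=\mathsf c_l\zeta-\mathsf a(f_l')^*\zeta$ and $f_l'\otimes\zeta=\mathsf c_l^*\zeta-\mathsf a(f_l)^*\zeta$. By induction, each basis tensor of degree at most $r$ is a combination of words of length at most $r$ applied to the vacuum, with coefficients of absolute sum at most $2^r$. There are equally many such words and such tensors, at most $(2L)^r$ of each. So the linear map from words to tensors is bijective, and its inverse has norm at most $C^r$.

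This proves the bound at $\theta_0$. Each $\omega$ is $C^r$-Lipschitz near $\theta_0$, so the lemma follows after increasing $C$.
\end{proof}

Put $h\coloneqq\min(3,L-1)$. For $\mathbf l\in\{1,\dots,h-1\}^q$, let $\omega_{\mathbf l}$ be the walk
\[
L\searrow l_q\nearrow h\searrow l_{q-1}\nearrow h\ \cdots\ \searrow l_1\nearrow h\searrow1,
\]
where each arrow is a monotone run. It changes direction, or \emph{turns}, $2q$ times.

\begin{lemma}[Walks with the most turns]\label{lem:turns}
Let $v_0,\dots,v_{2q}\in\{x,y\}$. The Leibniz rule writes $\chi_{v_{2q}}\cdots\chi_{v_0}(W_1x)$ as a combination of walk vectors, with scalar functions of $\theta$ as coefficients. These walks end at level $1$, and have at most $(2q+1)L$ steps and at most $2q$ turns. The coefficient of $\omega_{\mathbf l}$ is
\[
\langle v_0,x\rangle\,|b_{h+1}|^{2q}\prod_{j=1}^q\langle v_{2j},\Gamma_{l_j-1}v_{2j-1}\rangle .
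\]
\end{lemma}

\begin{proof}
We start from $\chi_{v_0}(W_1x)=\langle v_0,x\rangle b_1$, which is a walk with no turn. A derivative falling on a coefficient leaves the walk unchanged. By \eqref{eq:linfield}, a derivative falling on a step turns the preceding part of the walk into a scalar. That part and the step are replaced by a monotone run in the direction opposite to the step, going from the boundary to the end of the step.

So the number of steps grows by at most $L$, and the number of turns by at most one. A turn is gained exactly when the step belongs to the first run and is not its last step. The position of the new turn then determines the step.

There is therefore only one way to produce $\omega_{\mathbf l}$. The field $\chi_{v_{2j-1}}$ acts on the step $h+1\to h$ of the first run. This gives the factor $|b_{h+1}|^2$ and a new first run that starts from $v_{2j-1}$ at level $0$. The field $\chi_{v_{2j}}$ then acts on the step $l_j-1\to l_j$ of that run, which gives the factor $\langle v_{2j},\Gamma_{l_j-1}v_{2j-1}\rangle$.
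\end{proof}

Call a word in $x,y$ \emph{paired} if it has the form $a_qa_q\cdots a_1a_1x$ with $a_j\in\{x,y\}$.

\begin{lemma}[Brackets that isolate paired words]\label{lem:paired}
For each $r$ there are $2^r$ Lie polynomials of degree $6r+1$, each a signed sum of $4^r$ nested brackets of letters, with the following property. Each contains exactly one paired word, with coefficient one, and these $2^r$ words are distinct. Also, the only paired word in $\mathrm{ad}_y^{2q}x$ is $y^{2q}x$, with coefficient one.
\end{lemma}

\begin{proof}
Consider $3\times3$ matrices over the free algebra on $\alpha,\beta$, with matrix units $E_{ij}$ for $0\le i,j\le2$. For a monomial $M$ with reversal $M^*$, put
\[
X(M)\coloneqq ME_{01}+\alpha M^*E_{10},\qquad Y(M)\coloneqq ME_{02}+\beta M^*E_{20}.
\]
Represent $x$ by $X\coloneqq X(1)$ and $y$ by $Y\coloneqq Y(1)$. The $(0,1)$ entry of the image of a word vanishes unless the word is paired. For a paired word, it is obtained by replacing $xx$ by $\alpha$ and $yy$ by $\beta$, and deleting the final $x$.

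Let $Z\coloneqq[X,Y]=\alpha E_{12}-\beta E_{21}$. Matrix multiplication gives
\begin{align*}
[X(M),Z]&=Y(M\alpha),&[X,[X,Y(M)]]&=Y(\alpha M),\\
[Z,Y(M)]&=X(M\beta),&[Y,[Y,X(M)]]&=X(\beta M).
\end{align*}
The last identity proves the claim on $\mathrm{ad}_y^{2q}x$. Combining the four identities, we get
\[
[Z,[X,[X,[X(M),Z]]]]=X(\alpha M\alpha\beta),\qquad
[Y,[Y,[Z,[X(M),Z]]]]=X(\beta M\alpha\beta).
\]
Each of these two operations adds $6$ to the degree. Each expands into four nested brackets, since $\mathrm{ad}_Z=\mathrm{ad}_X\mathrm{ad}_Y-\mathrm{ad}_Y\mathrm{ad}_X$. Applying them $r$ times to $X$, in all possible ways, yields $X(M(\alpha\beta)^r)$ for every monomial $M$ of length $r$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:linear}]
Let $r$ be a large integer.

\emph{1st case: $L\ge4$.} At initialization $\Gamma_1$ is asymptotically equal to $\Gamma_0=I$, so we first separate them by a short run. Let $q=3r$ and $\tau=C^{-r}$, with $C$ large. Put $\theta_1\coloneqq e^{\tau\chi_{e_1}}\theta_0$. Then Lemma~\ref{lem:walks} applies at $\theta_1$ to walks with at most $(2q+1)L$ steps.

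At $\theta_0$ we have $\Gamma_1\to I$, $\phi\to0$ and $|b_l|\to1$ in probability. So with high probability $|b_l|^2\ge1/2$ during the run, for all $l$. The entry $(\Gamma_1)_{22}$ is constant during the run, while
\[
\frac{d}{dt}(\Gamma_1)_{11}=2\phi e_1,\qquad\frac d{dt}\phi e_1=|\chi_{e_1}|^2\ge|b_1|^2\ge\frac12 .
\]
Thus, with high probability, the two eigenvalues of $\Gamma_1$ at $\theta_1$ differ by at least $\tau^2/4$. Choose $x,y$ to be its eigenvectors, with eigenvalues $\mu_x,\mu_y$.

Let $P$ be homogeneous of degree $2q+1$. For $\mathbf a\in\{x,y\}^q$, write $P_{\mathbf a}$ for the coefficient of the corresponding paired word. By Lemma~\ref{lem:turns}, the coefficient of $\omega_{\mathbf l}$ in $P(\chi)(W_1x)$ at $\theta_1$ is
\[
|b_4|^{2q}\sum_{\mathbf a}P_{\mathbf a}\prod_{j=1}^q\mu_{a_j}^{\,l_j-1},\qquad\mathbf l\in\{1,2\}^q .
\]
The matrix acting on $(P_{\mathbf a})$ here is the $q$th tensor power of a $2\times2$ Vandermonde matrix, whose inverse has norm at most $C\tau^{-2}$. With Lemma~\ref{lem:walks}, this gives
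\[
|P(\chi)\Id(\theta_1)|\ge e^{-Cr^2}\sum_{\mathbf a}|P_{\mathbf a}| .
\]
Hence the Lie polynomials of Lemma~\ref{lem:paired}, divided by $4^r$, satisfy \eqref{eq:indep} at $\theta_1$ with $N=2^r$, $k=6r$ and $\gamma=e^{-Cr^2}$.

Apply Theorem~\ref{thm:lower} at $\theta_1$ to the two fields $\chi_x,\chi_y$, with length $T/4$. Each history it uses, preceded by the run from $\theta_0$ to $\theta_1$, gives an admissible history in $\U_T$, and this correspondence is continuous. So $N(\eps)\ge2^r$ with high probability whenever $\log(1/\eps)\ge Cr^2$.

\emph{2nd case: $L=3$.} We work at $\theta_0$ with the canonical basis. Now $h=2$, so there is a single walk $\omega_{\mathbf l}$ with $2q$ turns. Call it $\omega_q$. Let $P_q\coloneqq\mathrm{ad}_y^{2q}x$ for $1\le q\le r$. By Lemmas~\ref{lem:turns} and~\ref{lem:paired}, the coefficient of $\omega_{q'}$ in $P_q(\chi)(W_1x)$ is $1$ if $q'=q$, and is $0$ if $q'>q$.

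The expansion has at most $(Cr)^{2r}$ terms, each with a coefficient of size at most $C^r$. So these coefficients form an $r\times r$ triangular matrix with unit diagonal and entries at most $e^{Cr\log r}$. Its inverse has norm at most $e^{Cr^2\log r}$. By Lemma~\ref{lem:walks}, condition \eqref{eq:indep} holds with $N=r$, $k=2r$ and $\gamma=e^{-Cr^2\log r}$. Theorem~\ref{thm:lower} gives $N(\eps)\ge r$ with high probability whenever $\log(1/\eps)\ge Cr^2\log r$. This implies the stated bound.
\end{proof}

\end{document}
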